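# Universal Value-Function Uncertainties Under Greedy Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles of $Q$-functions are a standard measure of epistemic uncertainty in reinforcement learning. Universal value-function uncertainties (UVU) replace the ensemble by the prediction error of one model, and the two are known to agree at infinite width when the evaluated policy is fixed. In $Q$-learning, however, each ensemble member learns its own policy. We determine what UVU measures in this case.

When UVU bootstraps with the greedy action of the main $Q$-function, its error is a derivative of $Q$-learning with respect to the initialization. In expectation, it then never underestimates the ensemble variance. For averaging kernels, which include the tabular case, we find the largest possible overestimate up to absolute constants. It is a factor $\sqrt{N\ell}+\ell$, where $N$ counts unexplored state-action pairs and $\ell$ is logarithmic in the reported uncertainty. Datasets of linear size already attain $N^{1/2-\delta}$. The proof gives a sharp reverse Poincaré inequality for convex functions of Gaussians.

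When each head chooses its own action, UVU retains at least half of the ensemble variance, and this constant is optimal. It can then overestimate without bound and can fail to converge.

## 1 Introduction

An agent that learns from limited data needs to know which of its value estimates it can trust. A common approach is to train several $Q$-functions from independent initializations and measure their disagreement [Osband et al., 2016]. The cost of this approach grows with the ensemble.

Zanger et al. [2025] proposed a cheaper substitute, *universal value-function uncertainties* (UVU). An online network is trained by temporal difference (TD) learning on rewards for which a frozen random network is the exact value function. They show that, in the neural tangent kernel (NTK) regime, half the expected squared difference of the two networks equals the ensemble variance.

That result assumes a fixed policy, which makes learning linear in the initialization. Their experiments use $Q$-learning, as does the closely related method of Wahab et al. [2026]. In $Q$-learning the initialization also determines the policy. This raises a question: *how far can UVU be from the variance of a $Q$-learning ensemble?*

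We answer it for both ways of choosing bootstrap actions that appear in these works. Our main result concerns heads that share the greedy action of the main $Q$-function. We prove two-sided bounds and construct datasets that attain the upper bound in every parameter range. Even when the reported uncertainty is a constant fraction of its largest possible value, the worst overestimate is of order $\sqrt N$. With deterministic tabular data it is of order $\log N$.

We then show that giving each head its own bootstrap action, the usual practice for ensembles, halves the lower guarantee and destroys the upper one.

## 2 Preliminaries

Let $\mathcal I$ be a finite set of state-action pairs, with any task encoding included in the state, and let $\gamma\in(0,1)$. A dataset of transitions covers a nonempty subset $\mathcal X\subset\mathcal I$. The other $N\ge1$ pairs are *unexplored*.

For $x\in\mathcal X$, let $r(x)$ be the mean observed reward and $P(\cdot|x)$ the empirical next-state distribution, where missing mass represents termination. The diagonal matrix $D$ holds the visit counts. For $f\in\mathbb R^{\mathcal I}$ and a policy $\pi$, write
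$$
(P^\pi f)(x)=\sum_{s,a}P(s|x)\pi(a|s)f(s,a),\qquad (P^*f)(x)=\sum_sP(s|x)\max_af(s,a).
$$
A policy is *greedy for $f$* if it is supported on maximizers of $f(s,\cdot)$ in every state. The letters $c,C$ denote positive absolute constants.

### 2.1 Ensemble Variance in the NTK Regime

An infinitely wide network is described by its initial covariance $\kappa$ and its tangent kernel $\Theta$ [Jacot et al., 2018]. We assume both are positive definite on $\mathcal I$ and take the resulting function-space dynamics as our model. Semi-gradient $Q$-learning is
$$
\dot Q_t=\Theta_{\mathcal I\mathcal X}D\big(r+\gamma P^*Q_t-Q_t(\mathcal X)\big),\qquad Q_0\sim\mathcal N(0,\kappa).\tag{1}
$$
Fix a query pair $x\in\mathcal I$. The variance of an infinite ensemble is $V_t=\operatorname{Var}Q_t(x)$.

### 2.2 Averaging Kernels

Put $W=\Theta_{\mathcal I\mathcal X}\Theta_{\mathcal X\mathcal X}^{-1}$ and $Bf=f-Wf(\mathcal X)$. The flow (1) conserves $BQ_t$, so any limit satisfies
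$$
Q_\infty=BQ_0+W(r+\gamma P^*Q_\infty).\tag{2}
$$
Following Gordon [1995], we call the kernel *averaging* if $W$ is entrywise nonnegative with row sums at most one. One example is the *tabular* case $\Theta=\kappa=I$. Another is $\Theta=aI+b\mathbf 1\mathbf 1^\top$ with $a>0$ and $b\ge0$, which covers fully connected ReLU networks on one-hot inputs.

For an averaging kernel, the right side of (2) is a $\gamma$-contraction in the maximum norm. Iterating it is $Q$-learning with a target network that is refreshed after each regression has converged. We define $Q_\infty$ as the unique solution and set $V=\operatorname{Var}Q_\infty(x)$.

## 3 Universal Value-Function Uncertainties with Greedy Bootstrapping

UVU trains an online network $u$ on the synthetic reward $g(y)-\gamma g(y')$ for a transition from $y$ to $y'$, where $g$ is an independent frozen network. In terms of the error $\epsilon=u-g$, the TD residual is $\gamma\epsilon(y')-\epsilon(y)$. A head that draws its bootstrap actions from $\pi_t$ therefore follows
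$$
\dot\epsilon_t=\Theta_{\mathcal I\mathcal X}D\big(\gamma P^{\pi_t}\epsilon_t-\epsilon_t(\mathcal X)\big),\qquad \epsilon_0\sim\mathcal N(0,2\kappa),\tag{3}
$$
with $\epsilon_0$ independent of $Q_0$. We consider two rules.

- **Shared bootstrapping.** The policy $\pi_t$ is greedy for $Q_t$. This is UVU applied to the agent's own policy, and it is the rule of Wahab et al. [2026]. We write $U_t=\frac12\mathbb E\,\epsilon_t(x)^2$.
- **Independent bootstrapping.** The policy $\pi_t$ is greedy for $Q_t+\epsilon_t$. This is the rule in the experiments of Zanger et al. [2025, Appendix B.1].

The flow (3) conserves $B\epsilon_t$. If (1) and (3) converge, averaging (3) over time shows that the limit satisfies $\epsilon_\infty=B\epsilon_0+\gamma WP^\pi\epsilon_\infty$ for some $\pi$ that obeys the same rule at the limit. For averaging kernels we thus define a *converged head* by
$$
\epsilon_\infty=G^\pi B\epsilon_0,\qquad G^\pi=(I-\gamma WP^\pi)^{-1}=\sum_{j\ge0}(\gamma WP^\pi)^j,\tag{4}
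$$
where $\pi$ is greedy for $Q_\infty$ under the shared rule and for $Q_\infty+\epsilon_\infty$ under the independent rule. The corresponding values of $\frac12\mathbb E\,\epsilon_\infty(x)^2$ are denoted $U$ and $U^{\rm ind}$.

For a fixed policy, UVU and the ensemble both give $v^\pi=\operatorname{Var}\,(G^\pi BQ_0)(x)$, the variance computed by Zanger et al. [2025]. We set
$$
\sigma^2=\max_{\pi\text{ deterministic}}v^\pi,\qquad \ell=\log\frac{e\sigma^2}{U}.
$$
We will see that $U\le\sigma^2$, so $\ell\ge1$.

### 3.1 A First Example

Suppose that a tabular pair $x$ leads, with reward zero, to a state with $N\ge2$ actions, all unexplored. Let $q_i$ and $\xi_i$ be the initial values of $Q$ and $\epsilon$ on these actions. Every fixed deterministic policy has variance $\gamma^2$.

An ensemble member learns $\gamma\max_iq_i$. Maxima of Gaussians concentrate, so $V$ is of order $\gamma^2/\log N$. A shared head reports $\gamma\xi_i$ at an index independent of $\xi$, so $U=\gamma^2$. An independent head maximizes $q_i+\xi_i$ and thereby selects a large $\xi_i$, so $U^{\rm ind}$ is of order $\gamma^2\log N$. One greedy choice already separates the three quantities.

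## 4 What Does UVU Measure When the Policy Is Learned?

We first identify the shared error for arbitrary kernels. Write $Q_0=\kappa^{1/2}Z$ and $\epsilon_0=\sqrt2\,\kappa^{1/2}Z'$ with independent standard Gaussian vectors $Z,Z'$. Define $F_t$ by $Q_t(x)=F_t(Z)$.

**Theorem 1.** *Under shared bootstrapping, for all kernels and every finite $t$,*
$$
\epsilon_t(x)=\sqrt2\,\langle\nabla F_t(Z),Z'\rangle\quad\text{almost surely.}
$$
*Consequently $U_t=\mathbb E|\nabla F_t(Z)|^2\ge V_t$, with equality if and only if $Q_t(x)$ is an affine function of $Q_0$.*

The proof is in Appendix A.1 and does not require training to be stable. UVU measures the response to an infinitesimal change of the initialization, while the ensemble measures the response to resampling it. Interpolating between the two restores an exact identity.

**Corollary 1.** *Draw $\rho$ uniformly from $[0,1]$, and let $\tilde Q_0$ be an independent copy of $Q_0$. Train a second $Q$-function from $\rho Q_0+\sqrt{1-\rho^2}\,\tilde Q_0$. Let $\epsilon'_t$ be its shared head, started from the same $\epsilon_0$. Then $\frac12\mathbb E[\epsilon_t(x)\epsilon'_t(x)]=V_t$.*

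Our main upper bound controls the overestimate of unmodified UVU.

**Theorem 2.** *For every averaging kernel, dataset and query pair with $U>0$,*
$$
V\le U\le72\big(\sqrt{N\ell}+2\ell\big)\,V.
$$
*In the tabular case with deterministic transitions, also $U\le90(\log N+\ell)\,V$.*

The proof is in Appendix A.2. Given $N$ and $\ell$, the factor does not depend on the discount, the rewards, or the number of policies. It comes from an inequality valid for every convex Lipschitz function of $N$ Gaussians (Lemma 2).

For the independent rule, a one-sided guarantee remains.

**Proposition 1.** *For an averaging kernel, a converged independent head exists for every initialization. Every measurable choice of one satisfies $U^{\rm ind}\ge U/2\ge V/2$.*

The proof is in Appendix A.4.

## 5 Worst-Case Analysis

Two questions remain.

1. Can $Q$-learning produce the gap allowed by Theorem 2, and is the averaging assumption needed?
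2. Does independent bootstrapping satisfy any comparable upper bound?

### 5.1 Construction

A state takes a maximum over actions, and a stochastic transition takes an average. Our basic block has $k^2$ independent inputs and many actions, each of which averages a random selection of $k$ inputs. The value of one action responds to $k$ inputs. The best action, however, beats a suitably chosen stopping reward only by about the contribution of a single input.

The block therefore increases sensitivity relative to variance by a factor of order $k$. We choose the stopping reward so that the output obeys the same tail bound as the inputs. This allows blocks to be stacked.

### 5.2 Results

**Theorem 3.** *Fix $\gamma\in(0,1)$. For all $N\ge1$ and $\lambda\ge1$, there are tabular datasets with at most $N$ unexplored pairs and a query pair with $\ell\le C\lambda$ such that, respectively,*

*(a) $U\ge c(\sqrt{N\lambda}+\lambda)V$;*

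*(b) transitions are deterministic and $U\ge c(\log N+\lambda)V$.*

*Moreover:*

*(c) for every $\delta>0$ and infinitely many $N$, some tabular dataset with $N$ unexplored pairs, $O_\delta(N)$ transitions and $O_\delta(1)$ actions per state has $U\ge\frac1{80}N^{1/2-\delta}V$.*

Thus both upper bounds of Theorem 2 are optimal up to constants. The sign condition on $W$ cannot be removed either.

**Proposition 2.** *Allow negative entries in $W$, but keep its absolute row sums at most one, so that (2) and (4) remain well defined. For every integer $m\ge1$ there is an instance with $N=2$, $\ell\le2\log m+O_\gamma(1)$ and $U\ge c\gamma^4m^2V$.*

Both results are proved in Appendix A.3. The second question has a negative answer.

**Theorem 4.** *Fix $\gamma\in(0,1)$. Each of the following occurs for deterministic tabular datasets with at most two actions per state.*

*(a) For every integer $L\ge1$, a dataset with $N=1$ and $2L+3$ states has $U^{\rm ind}\ge\sigma^2/3$ and $V\le U\le e^{-L^2/2}\sigma^2$.*

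*(b) Along a sequence of datasets with $N=1$, $U^{\rm ind}/V\to1/2$.*

*(c) On a cycle of seven states with zero rewards, with positive probability $Q_t$ converges while the independent head oscillates forever.*

The proof is in Appendix A.4. An ensemble member adds up the costs of all its departures from the main policy. An independent head compares each cost separately with its error, so it accepts arbitrarily long sequences of small losses.

**Table 1.** Ratio of the expected UVU estimate to the ensemble variance. In the shared rows, the range is over instances with at most $N$ unexplored pairs and $\ell\le\lambda$, for $\lambda\ge C$.

| Bootstrap rule | Infimum | Supremum |
|---|---|---|
| Fixed policy [Zanger et al., 2025] | $1$ | $1$ |
| Shared, deterministic tabular | $1$ | order $\log N+\lambda$ |
| Shared, averaging kernel | $1$ | order $\sqrt{N\lambda}+\lambda$ |
| Independent, averaging kernel | $1/2$ | $\infty$, even for $N=1$ and $U^{\rm ind}\ge\sigma^2/3$ |

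## 6 Related Work

Equivalences between prediction errors and ensemble variance are known for policy evaluation [Zanger et al., 2025] and for regression [Zanger et al., 2026]. Wahab et al. [2026] relate errors of random value functions to randomized priors, also for a fixed policy. Ghasemipour et al. [2022] use NTK theory to show that ensembles need independent targets for pessimistic policy evaluation. These analyses do not cover a policy that depends on the initialization.

A variance much smaller than the expected squared gradient is called *superconcentration*. Chatterjee [2008] connected it to the instability of maximizers through the covariance identity that we use in Appendix A.1. Ding et al. [2015, Corollary 1.9] prove that the maximum of $K$ centered, unit-variance Gaussians has variance at least $c/\log K$. Lemma 2(b) extends this to unequal means and variances, which rewards and discounting create.

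Ball [1993] bounds the Gaussian surface area of convex sets in $\mathbb R^N$ by $CN^{1/4}$, and Nazarov [2003] shows that this is sharp. By the coarea formula, Ball's bound gives Lemma 2(a), up to a constant, when $|\nabla F|$ is constant. Lemma 2(a) removes that restriction, and Theorem 3 shows that the resulting dependence on $\ell$ is necessary.

Our random block follows the idea of Nazarov's polytopes and of the random monotone sets of Talagrand [1996]. Recursive composition to reach exponent $1/2-\delta$ was used for Boolean functions by Mossel and O'Donnell [2003]. Lemma 3 is what makes it work for real-valued convex functions. The examples in Theorem 4 adapt two familiar mechanisms: time-inconsistent planning [Kleinberg and Oren, 2014] and piecewise-linear ring oscillators [Glass and Pasternack, 1978].

## 7 Limitations and Discussion

Under greedy control, UVU with shared actions is a conservative substitute for an ensemble, and for averaging kernels we have determined how conservative it can be. In the worst case, independent actions make UVU less faithful to the ensemble.

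All results concern the infinite-width equations and a fixed dataset. The upper bound needs an averaging kernel, and general NTKs need not be averaging. The guarantees average over the main network's initialization; a single run with many shared heads estimates $v^\pi$ for its own greedy policy. Our examples concern ratios of variances that may both be small, and we make no claim about typical benchmarks. We also leave open whether $\delta$ can be removed from Theorem 3(c).

## A Theoretical Results

### A.1 UVU as a Derivative of Q-Learning

We use the Gaussian covariance identity [Houdré and Pérez-Abreu, 1995; Chatterjee, 2008]. If $F$ is Lipschitz and $Z_\rho=\rho Z+\sqrt{1-\rho^2}\,\tilde Z$ for independent standard Gaussian vectors $Z,\tilde Z$, then
$$
\operatorname{Var}F(Z)=\int_0^1\mathbb E\langle\nabla F(Z),\nabla F(Z_\rho)\rangle\,d\rho.\tag{5}
$$

*Proof of Theorem 1.* The vector field $\psi$ of (1) is globally Lipschitz, say with constant $\Lambda$. Its flow $\Phi_s$ is therefore a bi-Lipschitz bijection.

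Let $\mathcal T$ be the set of $f$ in which two actions of some state are tied. It is a finite union of hyperplanes, so $\Phi_s^{-1}(\mathcal T)$ is null for every $s$. Since $Q_0$ has a density, Fubini's theorem shows that almost surely $Q_s\notin\mathcal T$ for almost every $s$. At these times $\psi$ is differentiable at $Q_s$, and its Jacobian $J_s$ is the matrix of the linear equation (3).

Fix such a $Q_0$ and put $d_s=(\Phi_s(Q_0+h\epsilon_0)-Q_s)/h-\epsilon_s$. Then
$$
|d_t|\le\Lambda\int_0^t|d_s|\,ds+\int_0^t\Big|\frac{\psi(Q_s+h\epsilon_s)-\psi(Q_s)}h-J_s\epsilon_s\Big|\,ds.
$$
The last integrand is at most $2\Lambda|\epsilon_s|$ and tends to zero for almost every $s$ as $h\to0$. Dominated convergence and Grönwall's inequality give $d_t\to0$. The Lipschitz function $F_t$ is differentiable almost everywhere, so the formula for $\epsilon_t(x)$ follows.

Averaging over $Z'$ gives $U_t=\mathbb E|\nabla F_t|^2$. By (5),
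$$
U_t-V_t=\tfrac12\int_0^1\mathbb E|\nabla F_t(Z)-\nabla F_t(Z_\rho)|^2\,d\rho.
$$
For $\rho<1$ the pair $(Z,Z_\rho)$ has a positive density. The right side therefore vanishes exactly when $\nabla F_t$ is almost everywhere constant. ∎

*Proof of Corollary 1.* By Theorem 1, the average of $\frac12\epsilon_t(x)\epsilon'_t(x)$ over $Z'$ is $\langle\nabla F_t(Z),\nabla F_t(Z_\rho)\rangle$. Apply (5). ∎

### A.2 The Upper Bound

#### A.2.1 Convexity of the Converged Value

The vector $BQ_0$ vanishes on $\mathcal X$. We can thus write $BQ_0=HZ$, where $Z$ is now standard Gaussian in $\mathbb R^N$.

**Lemma 1.** *For an averaging kernel, $Q_\infty(x)=F(Z)$ for a convex, $\sigma$-Lipschitz function $F$, and $U=\mathbb E|\nabla F(Z)|^2$.*

*Proof.* Since $W\ge0$, equation (2) gives $(I-\gamma WP^\pi)Q_\infty\ge HZ+Wr$ for every policy $\pi$, with equality if $\pi$ is greedy. Since $G^\pi\ge0$,
$$
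Q_\infty\ge G^\pi(HZ+Wr),
$$
again with equality if $\pi$ is greedy. Hence $F$ is the maximum, over deterministic policies, of affine functions. Their slopes are $a_\pi=(G^\pi H)^\top e_x$, and $|a_\pi|^2=v^\pi\le\sigma^2$.

For any greedy $\pi$, the slope $a_\pi$ is a subgradient at $Z$, so it equals $\nabla F(Z)$ almost surely. In particular, tie-breaking does not matter. By (4), $\frac12\mathbb E[\epsilon_\infty(x)^2\mid Q_0]=|\nabla F(Z)|^2$. ∎

#### A.2.2 A Reverse Poincaré Inequality

**Lemma 2.** *Let $F:\mathbb R^N\to\mathbb R$ be convex, $\sigma$-Lipschitz and nonconstant. Put $U=\mathbb E|\nabla F(Z)|^2$, $V=\operatorname{Var}F(Z)$ and $\ell=\log(e\sigma^2/U)$.*

*(a) $U\le72(\sqrt{N\ell}+2\ell)V$.*

*(b) If the nonzero gradients of $F$ point in at most $K$ directions, then $U\le90(\log K+\ell)V$.*

*Proof.* (a) We add as much independent noise to $Z$ as is possible without greatly changing its law. Let $R=4\sqrt{N\ell}+8\ell$, $\eta^2=1/R$ and $\hat Z=Z+\eta\tilde Z$. Define
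$$
E=\{|\hat Z|^2\le(1+\eta^2)(N+R)\}.
$$
Laurent and Massart [2000, Lemma 1] show that $\mathbb P(\chi_N^2\ge N+2\sqrt{Nt}+2t)\le e^{-t}$. Hence $\mathbb P(E^c)\le e^{-4\ell}$.

On the ball defining $E$, the density of $\hat Z$ relative to that of $Z$ is
$$
(1+\eta^2)^{-N/2}\exp\frac{\eta^2|z|^2}{2(1+\eta^2)}\le\exp\Big(\frac{N\eta^4}4+\frac12\Big)<2.
$$
Here we used $\log(1+\eta^2)\ge\eta^2-\eta^4/2$ and $R^2\ge16N$. Centering both terms at $\mathbb EF(Z)$ gives
$$
\mathbb E\big[(F(\hat Z)-F(Z))^2;E\big]\le(\sqrt{2V}+\sqrt V)^2\le6V.
$$

By convexity, $F(\hat Z)-F(Z)\ge\eta X$ with $X=\langle\nabla F(Z),\tilde Z\rangle$. Given $Z$, the variable $X$ is a centered Gaussian, so $\mathbb EX_+^2=U/2$ and $\mathbb EX_+^4\le\frac32\sigma^4$. By Cauchy–Schwarz and $\ell\ge1$,
$$
\mathbb E[X_+^2;E^c]\le\sqrt{3/2}\,\sigma^2e^{-2\ell}\le\sqrt{3/2}\,e^{-2}U\le U/6.
$$
Thus $\eta^2U/3\le6V$, that is, $U\le18RV$.

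(b) Let $b^2=2(\log K+\ell)$ and $\rho=1-b^{-2}$, so that $\sqrt{1-\rho^2}\ge1/b$. Define $E=\{\langle\nabla F(Z),Z\rangle\le b|\nabla F(Z)|\}$. A union bound over the directions gives $\mathbb P(E^c)\le Ke^{-b^2/2}=e^{-\ell}$. Hence $\mathbb E[|\nabla F|^2;E]\ge(1-1/e)U$.

On $E$, convexity gives
$$
(F(Z_\rho)-F(Z))_+\ge\frac{|\nabla F(Z)|}b(\zeta-1)_+,
$$
where $\zeta$ is the component of $\tilde Z$ along $\nabla F(Z)$. It is standard normal given $Z$, and $\mathbb E(\zeta-1)_+^2>1/14$. Since $(Z,Z_\rho)$ is exchangeable, the left side has second moment $\frac12\mathbb E(F(Z_\rho)-F(Z))^2\le2V$. Therefore $U\le45b^2V$. ∎

*Proof of Theorem 2.* Lemma 1 and (5) give $V\le U$. Lemmas 1 and 2(a) give the general upper bound.

In the deterministic tabular case, a deterministic policy started at $x$ either first meets an unexplored pair $y$ after some number $j$ of steps or never meets one. Taking $Z$ to be the unexplored initial values, its slope is $\gamma^je_y$ or $0$. So Lemma 2(b) applies with $K=N$. ∎

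### A.3 Matching Constructions

All random variables in A.3.1 and A.3.2 are Lipschitz functions of independent standard Gaussians, and independent copies use disjoint sets of Gaussians. Put $p=1/20$ and $c_0=p/96$. Call $Y$ *$\beta$-steep* if
$$
Y\ge0,\qquad\mathbb P(Y>t)\le2e^{-t}\ \text{ for all }t\ge0,\qquad\mathbb P(|\nabla Y|^2\ge\beta)\ge p.
$$
Integrating the tail gives $\mathbb EY^2\le4$ and $\mathbb Ee^{Y/2}\le3$. The positive part $q_+$ of a standard Gaussian is $1$-steep.

#### A.3.1 Choosing the Threshold

**Lemma 3.** *There is an absolute integer $k_0\ge2$ with the following property. Let $k\ge k_0$ and $\Sigma=\frac14(Y_1+\dots+Y_k)$, where the $Y_j$ are independent copies of a $\beta$-steep $Y$. Then there is $b$ such that $\theta=\mathbb P(\Sigma\ge b)$ satisfies*

*(i) $\mathbb P(\Sigma\ge b+t)\le\theta e^{-t}$ for all real $t$;*

*(ii) $\theta\ge3^{-k}$;*

*(iii) $\mathbb P(\Sigma\ge b,\ |\nabla\Sigma|^2<c_0k\beta)\le p\theta/2$.*

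*Proof.* The function $t\mapsto e^t\,\mathbb P(\Sigma\ge t)$ is upper semicontinuous and equals $1$ at zero. Since $\mathbb Ee^{2\Sigma}\le3^k$, it is at most $\min(e^t,3^ke^{-t})$. It therefore attains a maximum $A\ge1$ at some $b$. This gives (i). From $1\le A\le3^ke^{-b}$ we get $\theta=Ae^{-b}\ge3^{-k}$, which is (ii).

Let $M=\mathbb Ee^{Y/4}\le\sqrt3$. Splitting the integral at $2k$,
$$
M^k=1+\int_0^\infty e^t\,\mathbb P(\Sigma>t)\,dt\le1+2kA+3^ke^{-2k}\le4kA.
$$
Let $I_j$ be the indicator of $|\nabla Y_j|^2\ge\beta$, and let $J=\sum_jI_j$. As $Y_j\ge0$,
$$
\mathbb Ee^{Y_j/4-I_j}\le M-(1-1/e)p\le Me^{-p/3}.
$$
Markov's inequality now gives
$$
\mathbb P(\Sigma\ge b,\ J<pk/6)\le e^{-b+pk/6}M^ke^{-pk/3}\le4ke^{-pk/6}\theta.
$$
This is at most $p\theta/2$ for $k\ge k_0$. Since $|\nabla\Sigma|^2\ge\beta J/16$, claim (iii) follows. ∎

#### A.3.2 Amplification

Take $k^2$ independent copies $Y_{jl}$ of $Y$, indexed by $j,l\in[k]$. For a word $w\in[k]^k$, put $\Sigma_w=\frac14\sum_jY_{j,w(j)}$.

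**Lemma 4.** *In the setting of Lemma 3, there are $K\le3^k$ words $w_1,\dots,w_K$ such that $Y'=(\max_i\Sigma_{w_i}-b)_+$ is $c_0k\beta$-steep.*

*Proof.* Let $K=\lceil1/\theta\rceil$. Then $K\le3^k$ and $1\le K\theta\le2$. For any choice of words, (i) and a union bound give $\mathbb P(Y'>t)\le2e^{-t}$.

Suppose two words agree in $j$ positions, and let $T$ be the common part of their sums. Given $T$, the remaining parts are independent, and each is stochastically dominated by $\Sigma$. By (i),
$$
\mathbb P(\Sigma_w\ge b,\ \Sigma_{w'}\ge b)\le\theta^2\,\mathbb Ee^{2T}\le3^j\theta^2.
$$
Draw the words independently and uniformly. The mean of $3^j$ is then $(1+2/k)^k\le e^2$. The count $S=\#\{i:\Sigma_{w_i}\ge b\}$ thus satisfies
$$
\mathbb P(S>0)\ge\frac{(\mathbb ES)^2}{\mathbb ES^2}\ge\frac{(K\theta)^2}{K\theta+e^2(K\theta)^2}\ge\frac1{1+e^2}>2p.
$$
Fix words for which $\mathbb P(S>0)\ge2p$.

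By (iii), the probability that some $i$ has both $\Sigma_{w_i}\ge b$ and $|\nabla\Sigma_{w_i}|^2<c_0k\beta$ is at most $Kp\theta/2\le p$. So with probability at least $p$, we have $Y'=\Sigma_{w_i}-b$ for an index with $|\nabla\Sigma_{w_i}|^2\ge c_0k\beta$. Two Lipschitz functions have the same gradient almost everywhere on the set where they agree. This proves the claim. ∎

#### A.3.3 Realization by Datasets

*Proof of Theorem 3.* A *stop* action is an explored action that terminates. The value of a state is $\max_aQ_\infty(s,a)$. A state with one unexplored action and a stop action of reward zero has value $q_+$.

Suppose that states $s_{jl}$ have values $\alpha Y_{jl}$ with $\alpha>0$. Add a state with a stop action of reward zero and one action for each word $w_i$. That action has reward $-4\gamma\alpha b/k$ and moves uniformly to the $k$ states $s_{j,w_i(j)}$. The new state has value $(4\gamma\alpha/k)Y'$. With $k$ input states and a single such action, we obtain a multiple of $(\Sigma-b)_+$ in the same way.

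The query pair leads to the last state constructed, with reward zero. Positive multiples affect neither $U/V$ nor $\ell$, so we omit them. In these units, each step multiplies $\sigma^2$ by at most $k/16$. By Lemma 1, $U$ is the expected squared gradient of the resulting function.

(c) Fix $k\ge k_0$ with $k^{-2\delta}\le c_0$. Start from $q_+$ and apply Lemma 4 a total of $h$ times. The result depends on $N=k^{2h}$ Gaussians and is $(c_0k)^h$-steep. Hence $U\ge p(c_0k)^h\ge pN^{1/2-\delta}$, while $V\le4$. There are at most $2N+1$ states. Each has at most $3^k+1$ actions, and each action needs at most $k$ transitions.

(b) Use one state with $N$ unexplored actions and a stop action of reward $b$, where $\mathbb P(q>b)=e^{-\lambda}/N$. Standard Gaussian tail bounds give $b>0$ and $b^2\ge c(\log N+\lambda)$. The value is $\max(b,q_1,\dots,q_N)$, so $\sigma=1$ and
$$
U=\mathbb P(\max_iq_i>b)\ge e^{-\lambda}/2.
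$$
Thus $\ell\le\lambda+2$. Since $\mathbb P(q>b+t)\le e^{-bt}\,\mathbb P(q>b)$ for $t\ge0$,
$$
V\le N\,\mathbb E(q-b)_+^2\le2e^{-\lambda}/b^2.
$$
Hence $U\ge b^2V/4$.

(a) Let $n=\max(k_0,\lceil\lambda\rceil)$ and $k=\lfloor\sqrt{N/n}\rfloor$. If $k<k_0$, then $N\le C\lambda$ and (b) suffices.

Otherwise, Lemma 4 gives a $c_0k$-steep function of $k^2$ Gaussians. Apply Lemma 3 to $n$ copies of it and take $F=(\Sigma-b)_+$. This uses $k^2n\le N$ Gaussians. By (i) and (iii),
$$
V\le\mathbb EF^2\le2\theta,\qquad U\ge\tfrac12\theta c_0^2kn,\qquad\sigma^2\le kn/256.
$$
Since $\theta\ge3^{-n}$, we have $\ell\le C\lambda$. Finally, $U/V\ge c_0^2kn/4$ and $kn\ge\max(\frac12\sqrt{N\lambda},\lambda)$. ∎

*Proof of Proposition 2.* Let $s_*$ have a single action, which is unexplored and has initial value $q$. For each multiple $t$ of $1/(2m)$ in $[0,1]$, create a state that can stop with reward $\gamma t$ or move to $s_*$. Let an explored pair $x_t$ lead to that state. All other rewards are zero, so $Q_\infty(x_t)=\gamma^2\max(q,t)$. Put
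$$
w=\frac1{4m}\sum_{j=0}^{m-1}\big(e_{x_{j/m}}-2e_{x_{(j+1/2)/m}}+e_{x_{(j+1)/m}}\big),\qquad\|w\|_1\le1.
$$

The query $x$ is a second unexplored pair, in an isolated state. Let $\Theta=\kappa$ be the Gram matrix of the features $e_y$ for $y\ne x$ and $w+m^{-2}e_x$ for $x$. The two unexplored rows of $W$ are then $0$ and $w$. Hence
$$
Q_\infty(x)=m^{-2}\zeta+\frac{\gamma^2}{4m}T(q),
$$
where $\zeta$ is standard normal and independent of $q$. The function $T$ is a sawtooth supported on $[0,1]$, with slopes $\pm1$ and height $1/(2m)$.

Greedy policies are almost surely unique and locally constant, so (4) again makes $U$ the expected squared gradient. Thus $U\ge\gamma^4/(48m^2)$, while $V\le2m^{-4}$ and $\sigma^2\le2$. ∎

### A.4 Independent Bootstrapping

#### A.4.1 The Lower Bound

*Proof of Proposition 1.* Map each policy $\pi$ to the set of policies that are greedy for $Q_\infty+G^\pi B\epsilon_0$. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, and hence a converged head.

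Let $(\epsilon_\infty,\pi)$ be any converged head, and let $\pi^*$ be a deterministic greedy policy for $Q_\infty$. If $\pi(a|s)>0$ and $a^*=\pi^*(s)$, then
$$
\epsilon_\infty(s,a)\ge\epsilon_\infty(s,a^*)+Q_\infty(s,a^*)-Q_\infty(s,a)\ge\epsilon_\infty(s,a^*).
$$
Hence $(I-\gamma WP^{\pi^*})\epsilon_\infty\ge B\epsilon_0$, and so $\epsilon_\infty\ge G^{\pi^*}B\epsilon_0$.

The right side is the shared head, which is a centered Gaussian given $Q_0$. Its positive part carries half its second moment, so $U^{\rm ind}\ge U/2$. ∎

#### A.4.2 Two Chains

*Proof of Theorem 4(a) and (b).* Both datasets contain states $s_0,\dots,s_m$. For $j<m$, an action *continue* leads from $s_j$ to $s_{j+1}$ with reward zero. The query pair leads to $s_0$, also with reward zero. The single unexplored pair has initial value $q\sim\mathcal N(0,1)$ and initial error $\xi\sim\mathcal N(0,2)$. We measure rewards, values and errors at $s_j$ in units of $\gamma^{m-j}$. In both cases $\sigma=\gamma^{m+1}$.

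(a) Let $m=2L+1$. The only action at $s_m$ is the unexplored one. Each $s_j$ with $j<m$ also has a stop action of reward $L-j$, so its value is $\max(q,L-j)$. Therefore $V\le U=\sigma^2\,\mathbb P(q>L)\le\sigma^2e^{-L^2/2}$.

If $q>-L$, continuing is at most $1$ worse than stopping in every state. If also $\xi>1$, backward induction shows that the head continues everywhere and has error $\xi$. Hence
$$
U^{\rm ind}\ge\tfrac12\sigma^2\,\mathbb E[\xi^2;\xi>1]\,\mathbb P(q>-1)>\sigma^2/3.
$$

(b) Let $m=2L^2+1$. The only action at $s_m$ stops with reward $-L$. Each $s_j$ with $j<m$ also has an action *exit* of reward $-j/L$. It reaches the unexplored pair after exactly $m-j$ steps, through single-action states with zero rewards. Exiting thus has value $q-j/L$ and error $\xi$. The value of $s_0$ is $\max(q,-L)$, so $V/\sigma^2\to1$ as $L\to\infty$.

If $q<L$, continuing is at most $1/L$ worse than exiting in every state. If also $\xi<-1/L$, backward induction shows that the head continues everywhere and has error zero. In all cases its error is at most $|\xi|$ in absolute value. Hence
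$$
U^{\rm ind}/\sigma^2\le\tfrac12\mathbb E[\xi^2;\xi\ge-1/L]+\mathbb P(q\ge L)\longrightarrow\tfrac12.
$$
Proposition 1 gives the matching lower bound. ∎

#### A.4.3 An Oscillating Head

*Proof of Theorem 4(c).* Take states $s_1,\dots,s_7$, with indices modulo seven. Each has an unexplored action, with initial value $q_i$ and initial error $\xi_i$. Each also has an explored action, observed once, that leads to $s_{i-1}$ with reward zero. Its value $a_i$ and error $h_i$ obey
$$
\dot a_i=\gamma\max(a_{i-1},q_{i-1})-a_i,\qquad\dot h_i=\gamma e_{i-1}-h_i.
$$
Put $y_i=a_i+h_i-q_i-\xi_i$. The bootstrapped error $e_i$ equals $h_i$ if $y_i>0$, equals $\xi_i$ if $y_i<0$, and lies between the two at a tie.

*Initial event.* Set $\mu=\gamma(1-\gamma)/2$, $\tau=\gamma-\mu=\gamma^2+\mu$, $\eta=\mu/20$ and $\nu=4\mu/5$. With positive probability, initially and for $i=1,\dots,7$,
$$
|a_i|<\eta,\quad|q_i-(\tau-1)|<\eta,\quad|\xi_i-1|<\eta,\quad(-1)^{i+1}y_i\in(\nu/2,\nu).
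$$
We work on this event.

*Invariant bounds.* Since $q_i<0$, we have $|\max(a_i,q_i)|\le|a_i|$. So $\max_i|a_i|$ stays below $\eta$ and tends to zero, and $Q_t$ converges. It follows that $|y_i-(h_i-\tau)|\le3\eta$ at all times. Initially $h_i<\gamma$. While all $h_j\le1+\eta$, we have $\dot h_i\le\gamma(1+\eta)-h_i$, so $h_i\le\gamma(1+\eta)$ forever.

*Feedback.* We have $\dot y_i=f_i-y_i$, where $|f_i-(\gamma e_{i-1}-\tau)|\le3\eta$. If $y_{i-1}<0$, then $|f_i-\mu|\le4\eta$. If $y_{i-1}>0$, then $e_{i-1}\in[\tau-3\eta,\gamma+\eta]$, and so $f_i\in[-2\mu-6\eta,-\mu+4\eta]$. In both cases $f_i$ has the sign opposite to $y_{i-1}$, and $\nu\le|f_i|\le3\nu$.

*Circulation.* Call $i$ *active* if $y_i$ and $y_{i-1}$ have the same sign. Initially only $i=1$ is active. An inactive coordinate satisfies $\frac d{dt}|y_i|\ge\nu-|y_i|$. It therefore keeps its sign, and it keeps $|y_i|\ge\nu/2$ once this holds. The active coordinate satisfies
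$$
-3\nu-|y_i|\le\tfrac d{dt}|y_i|\le-\nu.
$$
It crosses zero transversally in finite time, after which $i+1$ is the only active index. Starting from $|y_i|\ge\nu/2$, the crossing takes time at least $\log(7/6)$.

Six further crossings occur before $i$ is active again. By then $|y_i|\ge\nu(1-(6/7)^6)>\nu/2$. By induction the crossings continue forever, and each $y_i$ alternately exceeds $\nu/2$ and falls below $-\nu/2$. Therefore
$$
\limsup_{t\to\infty}h_i-\liminf_{t\to\infty}h_i\ge\nu-6\eta=\frac{\gamma(1-\gamma)}4>0.\qquad∎
$$
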